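# When the Penalty Overrules the Experiments: The Risk of $L_1$-Penalized Likelihood for Causal Gaussian Networks

Claude

*Autonomous unpublished manuscript*

A causal Gaussian network can be estimated by intervening on each of its $p$ nodes in turn and maximizing an $L_1$-penalized likelihood over directed acyclic graphs. In this article, we ask whether the penalty improves the estimate. For $n$ observations and graphs with $O(p)$ edges, we show that the worst-case squared Frobenius error of the global optimizer has the exact order
$$\min\{p,\ (p^2/n)(1+pt+pt^2)\},\qquad t=\lambda/\sqrt n,$$
for every penalty parameter $\lambda\ge0$, provided only that $p$ and $n/p$ exceed a constant. The penalty therefore never improves the rate. The unpenalized estimator, which fits a complete graph, is minimax optimal even over sparse graphs. A penalty at the noise level inflates the error by a factor of $p$ and destroys consistency once $p$ reaches $\sqrt n$. The proof rests on a bound for the profile likelihood that holds for all $p!$ orderings with no logarithmic loss.

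KEY WORDS: Cholesky factor; Directed acyclic graph; Experimental data; Lasso; Profile likelihood.

## 1. INTRODUCTION

The causal relations among a set of variables are commonly described by a directed acyclic graph (DAG). For Gaussian variables, every ordering of the nodes yields a DAG that reproduces the observational distribution, and experiments are needed to choose among them. Fu and Zhou (2013) combined one experiment per node with an $L_1$-penalized likelihood. For a fixed number $p$ of nodes, they proved that a $\sqrt n$-consistent local optimizer exists when $\lambda/\sqrt n\to0$. They left growing $p$ open, and remarked that their simulations were encouraging even for $p>\sqrt n$.

Later theory has not determined how this estimator behaves. Hauser and Bühlmann (2015) proved consistency of the BIC for fixed $p$. Wang, Segarra, and Uhler (2020) treated an $L_0$ penalty in high dimensions, with $o(\log p)$ experiments. Hütter and Rigollet (2020) studied possibly cyclic models with unit noise variances. For one experiment per node and bounded degree, their upper bounds on the squared Frobenius error are, up to conditioning factors, $p^2\log p/n$ for a moment estimator and $p^3\log p/n$ for a localized $L_1$-penalized likelihood. Zhang and Li (2026) obtained the order $p^2\log p/n$ for a moment estimator in a related model for counts. These high-dimensional results rely on sparsity and need the sample size per experiment to grow with $p$.

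It is known that the $L_1$ norm differs between equivalent DAGs, which is one motivation for $L_0$ and concave penalties (van de Geer and Bühlmann 2013; Aragam and Zhou 2015). The cost of this asymmetry in an experimental design does not seem to have been examined, and there is reason to expect it to be large. Given an ordering, a coefficient is estimated from nearly all $n$ observations. The ordering itself is identified by only $m=n/p$ observations per node. A penalty tuned for the first task may overwhelm the evidence for the second.

In this article, we find the worst-case error of the global optimizer, up to constants, for every $\lambda$. At $\lambda=0$ it is $p^2/n$. This improves on the bounds above and needs no sparsity, faithfulness, or minimum signal strength. At the customary $\lambda\asymp\sqrt{n\log p}$ it is $\min(p,\,p^3\log p/n)$. Section 2 formulates the problem, Section 3 studies the likelihood as a function of the ordering, and Section 4 gives the risk bounds. Section 5 discusses their scope. All proofs are in the Appendix.

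## 2. PROBLEM FORMULATION

### 2.1 Model and Design

We use the model of Fu and Zhou (2013),
$$X_j=\sum_{i\ne j}\beta_{ij}X_i+\varepsilon_j,\qquad j=1,\dots,p,$$
where $B=(\beta_{ij})$ is acyclic and the $\varepsilon_j\sim\mathcal N(0,\sigma_j^2)$ are independent. Let $\Sigma$ be the covariance matrix of $X$. The data $x_1,\dots,x_n$ are independent and form $p$ blocks $\mathcal I_1,\dots,\mathcal I_p$ of size $m$. In block $\mathcal I_j$, the equation for $X_j$ is replaced by an independent draw from $\mathcal N(0,\tilde\sigma_j^2)$.

Write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. Let $\Omega(\kappa,s)$ be the set of $\theta=(B,\sigma^2,\tilde\sigma^2)$ with at most $s$ edges such that
$$\|I-B\|\le\kappa,\qquad\|(I-B)^{-1}\|\le\kappa,\qquad\kappa^{-1}\le\sigma_j,\tilde\sigma_j\le\kappa .$$
Following Fu and Zhou, $\theta$ is *natural* if each node has a nonzero total effect on each of its descendants.

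The symbols $c,C,\lesssim,\asymp$, and $O(\cdot)$ involve constants that may depend on $\kappa$ and on a stated failure probability $\alpha$, but never on $m,p,s$, or $\lambda$. We assume throughout that $m$ and $p$ both exceed such a constant. No relation between them is required.

### 2.2 The Penalized Estimator

Let $N=n-m$ and $S_j=N^{-1}\sum_{h\notin\mathcal I_j}x_hx_h^T$. For an acyclic matrix $B'$ with columns $B'_j$, define
$$V_\lambda(B')=\frac N2\sum_{j=1}^p\log\{(e_j-B'_j)^TS_j(e_j-B'_j)\}+\lambda\|B'\|_1,\tag{1}$$
where $e_j$ is the $j$th basis vector. Up to an additive constant, this is criterion (7) of Fu and Zhou with unit weights. Their capped adaptive weights are treated in Remark 3. We denote by $\hat B_\lambda$ any global minimizer of (1).

For an ordering $\pi$, let $P_j=\{i:i\prec j\}$ be the set of predecessors of $j$. Let $B_\pi$ collect the coefficients of the regressions of $X_j$ on $X_{P_j}$ under $\Sigma$, and put $D_\pi=\|B_\pi-B\|_F$. Let $\tilde B_\pi$ minimize $V_0$ among matrices compatible with $\pi$, and put $L(\pi)=V_0(\tilde B_\pi)$. Finally, $\pi^*$ is a topological sort of $B$, so that $D_{\pi^*}=0$.

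## 3. THE LIKELIHOOD OF AN ORDERING

### 3.1 Dimension of the Set of Cholesky Factors

Let $A_\pi(\Sigma)$ have columns $a_j=u_j/(u_j^T\Sigma u_j)^{1/2}$, where $u_j=e_j-(B_\pi)_j$. This is the Cholesky factor of $\Sigma^{-1}$ for the ordering $\pi$, and we use the same notation for other positive definite matrices. The $p!$ factors behave like a set of dimension $O(p)$.

**Proposition 1.** *Let $\omega\in\mathbb R^p$ and $r\ge\delta>0$. Any $\delta$-separated subset of $\{A_\pi(\Sigma)\operatorname{diag}(\omega)\}_\pi$ in a Frobenius ball of radius $r$ has at most $(2r/\delta)^{Cp}$ elements. The constant $C$ depends only on upper and lower bounds for the eigenvalues of $\Sigma$.*

*Remark 1.* Mao, Weed, and Rigollet (2018) proved an analogous bound for permutations under the Kendall tau distance. Here the cost of inverting a pair depends on the rest of the ordering. Our proof borrows the sampling of coordinates from Haussler (1995) and the entropy argument for conditioning from Montanari (2008) and Raghavendra and Tan (2012). It combines them with a variance inequality for Cholesky factors.

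### 3.2 A Uniform Bound

**Theorem 1.** *Let $\theta\in\Omega(\kappa,s)$, with $s$ arbitrary. With probability at least $1-\alpha$, every ordering $\pi$ satisfies*
$$cmD_\pi^2-Cp\ \le\ L(\pi)-L(\pi^*)\ \le\ CmD_\pi^2+Cp,\tag{2}$$
$$\|\tilde B_\pi-B_\pi\|_F\le C\big(\sqrt{p/m}+D_\pi/p\big).\tag{3}$$

Each ordering fits $p(p-1)/2$ coefficients and so overfits the log-likelihood by an amount of order $p^2$. By (2), the overfitting cancels between orderings up to $O(p)$. The remaining signal is proportional to $m$ rather than $n$.

## 4. RISK OF THE PENALIZED ESTIMATOR

Recall that $t=\lambda/\sqrt n$ and $p/m=p^2/n$.

**Theorem 2.** *Let $\theta\in\Omega(\kappa,s)$. With probability at least $1-\alpha$, simultaneously for all $\lambda\ge0$,*
$$\|\hat B_\lambda-B\|_F^2\le C\min\Big\{p,\ \frac{p^2}n(1+pt+st^2)\Big\}.$$

**Theorem 3.** *There are absolute constants $\kappa_0,t_0,c>0$ with the following properties.*

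*(a) For any estimator $\hat B$, there is a natural $\theta\in\Omega(\kappa_0,p)$ under which $\|\hat B-B\|_F^2\ge cp^2/n$ with probability at least $3/4$.*

*(b) For every $\lambda\ge0$, there is a natural $\theta\in\Omega(\kappa_0,p)$ under which, with probability at least $3/4$,*
$$\|\hat B_\lambda-B\|_F^2\ge c\min\Big\{p,\ \frac{p^2}n(1+pt+pt^2)\Big\}.$$
*If $t\ge t_0$, this $\theta$ can be chosen so that all variables have unit variance.*

Let $R(\lambda)$ be the supremum over $\Omega(\kappa,dp)$ of the median of $\|\hat B_\lambda-B\|_F^2$. The two theorems give the following.

**Corollary 1.** *For fixed $\kappa\ge\kappa_0$ and $d\ge1$, uniformly in $\lambda\ge0$,*
$$R(\lambda)\asymp\min\Big\{p,\ \frac{p^2}n+\frac{p^3\lambda}{n^{3/2}}+\frac{p^3\lambda^2}{n^2}\Big\}.$$

Table 1 lists three cases. The middle one is the level at which the penalty starts to remove absent edges, since their scores have standard deviation of order $\sqrt n$.

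*Table 1. Worst-case error over sparse DAGs*

| Penalty | Order of $R(\lambda)$ | $R(\lambda)/p\to0$ if and only if |
|---|---|---|
| $0\le\lambda\lesssim\sqrt n/p$ | $p^2/n$ (minimax) | $p=o(n)$ |
| $\lambda\asymp\sqrt n$ | $\min(p,\ p^3/n)$ | $p=o(\sqrt n)$ |
| $\lambda\asymp\sqrt{n\log p}$ | $\min(p,\ p^3\log p/n)$ | $p^2\log p=o(n)$ |

*Remark 2.* The last term in Corollary 1 arises because a wrong ordering can have a smaller $L_1$ norm. It is $p^2$ times the familiar squared bias $p\lambda^2/n^2$ of the lasso. The middle term arises because the roughly $p^2/2$ coefficients fitted to noise are cheaper in some orderings than in others. Score-based methods are known to be sensitive to marginal variances (Reisach, Seiler, and Weichwald 2021), and our example for $t<t_0$ uses unequal variances. For $t\ge t_0$, the failure occurs even when all variances are equal.

*Remark 3.* The first-stage estimator of Fu and Zhou uses weights $\min(|\hat\beta_{ij}^{\rm OLS}|^{-\gamma},M^\gamma)$, from the regression of each node on all the others. Corollary 1 also holds for it, with all constants depending on $M$ and $\gamma$. The proof of Theorem 2 needs only an upper bound on the weights. In the proof of Theorem 3(b), take $\rho$ and $c_2$ small enough that all population regression coefficients are below $1/(2M)$. On the event $\mathcal E$ defined in the Appendix, every weight then equals $M^\gamma$.

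*Remark 4.* Sparsity can be imposed safely after the ordering has been chosen. Keeping the $s$ entries of $\hat B_0$ that are largest in magnitude gives its nearest $s$-sparse matrix. This at most doubles the Frobenius error, so the result is sparse, acyclic, and minimax optimal.

## 5. DISCUSSION

We have shown that, with one experiment per node, an $L_1$ penalty inside the search over orderings cannot improve the worst-case rate. For penalties at or above the noise level, $p\asymp\sqrt n$ is a true barrier. The likelihood alone has vanishing error per node whenever $n/p\to\infty$, however slowly. This suggests choosing the ordering by unpenalized likelihood and selecting edges afterwards.

Our results concern global optimizers in the worst case, and the constants are not explicit. They therefore do not contradict the simulations of Fu and Zhou, which use a local algorithm on particular random graphs. We have not treated concave penalties, uncapped adaptive weights, or very unequal block sizes. The estimator $\hat B_0$ can be computed by dynamic programming over subsets, which takes exponential time. We do not know whether a polynomial-time method attains its rate.

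## APPENDIX: PROOFS

### Proof of Proposition 1

Put $f_j=\Sigma a_j$, and write $a_{ij},f_{ij}$ for the $i$th coordinates of $a_j,f_j$. Then $a_{ij}=0$ if $j\prec i$, $f_{ij}=0$ if $i\prec j$, and $a_j^Tf_j=a_{jj}f_{jj}=1$. Let $z_j=(a_j,f_j)$ and $Z=(\omega_jz_j)_{j\le p}$.

Let $\pi$ have an arbitrary distribution. A bar denotes expectation, and the variance of a vector is the sum of its coordinate variances. For $i\ne j$, define
$$w_{ij}=\omega_j^2\bar a_{ij}^2+\omega_i^2\bar f_{ji}^2,\qquad F_\pi=\{(i,j):j\prec i\},\qquad\Delta=E\,w(F_\pi).$$
Thus $w(F_\pi)$ is the squared norm of $\bar Z$ on the coordinates that $\pi$ forces to vanish.

*Step 1: $\operatorname{var}Z\le C_0\Delta$.* By Jensen's inequality, $\bar a_{jj}\bar f_{jj}\ge1$. Hence
$$\operatorname{var}z_j\asymp E(a_j-\bar a_j)^T\Sigma(a_j-\bar a_j)=1-\bar a_j^T\bar f_j\le\sum_{i\ne j}|\bar a_{ij}\bar f_{ij}|.$$
A variable $X$ that vanishes outside an event of probability $q\le1/2$ satisfies $(EX)^2\le qEX^2$, and so $(EX)^2\le2q\operatorname{var}X$. With $q=P(i\prec j)$, the $i$th summand is therefore at most $(2\operatorname{var}a_{ij}\cdot q\bar f_{ij}^2)^{1/2}$ if $q\le1/2$, and at most $(2\operatorname{var}f_{ij}\cdot(1-q)\bar a_{ij}^2)^{1/2}$ otherwise. The Cauchy–Schwarz inequality gives
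$$\operatorname{var}z_j\lesssim\sum_{i\ne j}\{P(j\prec i)\bar a_{ij}^2+P(i\prec j)\bar f_{ij}^2\}.$$
Multiply by $\omega_j^2$ and sum over $j$.

*Step 2: an observation carrying $O(p)$ information.* Suppose $\Delta>0$. Let $h(x)=4+\log(1+2x)$, and fix $x\ge1$ with $h(x)/x\le1/(4C_0)$. Put $w_+=\sum w_{ij}$ and $K=\lceil xpw_+/\Delta\rceil$. Independently of $\pi$, draw iid pairs $J_l=(i_l,j_l)$, $l\le K$, with probabilities $w_{ij}/w_+$. Let $\xi_l=1\{J_l\in F_\pi\}$.

Given the pairs, the integer vector $v=\sum_l\xi_l(e_{i_l}-e_{j_l})$ determines $\xi$. This is the classical fact that degrees determine an acyclic orientation. Indeed, if another ordering gives $\xi'\ne\xi$ and the vector $v'$, then $v-v'$ has positive inner product with the vector of positions in $\pi$.

We have $E\|v\|_1\le2K\Delta/w_+\le4xp$. Comparing the law of $v$ with the law on $\mathbb Z^p$ proportional to $e^{-\|v\|_1/x}$ bounds the entropy:
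$$H(\xi\mid J)\le p\log(1+2x)+E\|v\|_1/x\le ph(x).$$
Let $Y=(J_l,\xi_l)_{l<K}$. The mutual information $I(\pi;Y)$ is at most $ph(x)$. By exchangeability, the terms in the chain rule for $H(\xi\mid J)$ are nonincreasing, so $H(\xi_K\mid J_K,Y)\le ph(x)/K$.

Let $\pi'$ be a conditionally independent copy of $\pi$ given $Y$. A Bernoulli($q$) variable has entropy at least $2q(1-q)$, and therefore
$$E\,w(F_\pi\triangle F_{\pi'})\le w_+ph(x)/K\le\Delta/(4C_0).$$

*Step 3: $Y$ explains a fixed share of the variance.* Let $\bar Z_F$ be $\bar Z$ restricted to the coordinates belonging to pairs in $F$. Since $Z$ vanishes on those of $F_\pi$, we have $E\langle\bar Z_{F_\pi},\bar Z-Z\rangle=\Delta$. By Steps 1 and 2,
$$E\langle\bar Z_{F_{\pi'}},\bar Z-Z\rangle\ge\Delta-\{E\,w(F_\pi\triangle F_{\pi'})\operatorname{var}Z\}^{1/2}\ge\Delta/2.$$
By conditional independence, $Z$ may be replaced on the left by $E(Z\mid Y)$. The left side is thus at most $\{\Delta\operatorname{var}E(Z\mid Y)\}^{1/2}$. It follows that $\operatorname{var}E(Z\mid Y)\ge\Delta/4\ge\operatorname{var}Z/(4C_0)$.

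*Step 4: iteration.* Let $\pi$ be uniform on $M$ orderings that represent the separated set, so that $\operatorname{var}Z\lesssim r^2$. Apply Steps 1–3 repeatedly, each time to the conditional law of $\pi$ given the previous observations. After $O(\log(2r/\delta))$ rounds, the expected conditional variance is at most $\delta^2/8$, and the total information is $O(p\log(2r/\delta))$. By Markov's inequality, the point nearest to the conditional mean identifies $\pi$ with probability at least $1/2$. Fano's inequality gives $\log M\lesssim p\log(2r/\delta)$. ∎

### Proof of Theorem 1

We use three standard facts, for which see Vershynin (2018, chaps. 4, 8, and 9). The second is due to Liaw et al. (2017). Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

* **(F1)** The second-moment matrix of $r$ independent centered Gaussian vectors, of dimension $O(p)$ and with bounded covariances, is within $C(\sqrt{p/r}+p/r)$ of its mean in spectral norm, with probability at least $1-2e^{-p}$.
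* **(F2)** If $G$ is a standard Gaussian matrix and $\eta(b)=\|Gb\|-E\|Gb\|$, then $\|\eta(b)-\eta(b')\|_{\psi_2}\le C\|b-b'\|$.
* **(F3)** If a process has sub-Gaussian increments on a set of diameter $r$ with covering numbers $\mathcal N(\epsilon)$, its oscillation is at most $C\{\int_0^r\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+r\sqrt x\}$ with probability at least $1-2e^{-x}$.

Let $\tau_j^T$ be the $j$th row of $T=(I-B)^{-1}$. An intervention on $X_j$ amounts to a shift of $\varepsilon_j$, so we may write
$$x_h=y_h+(\tilde\sigma_j\zeta_h-y_{hj})\tau_j,\qquad h\in\mathcal I_j,\tag{A.1}$$
where the $(y_h,\zeta_h)$ are iid $\mathcal N(0,\Sigma_+)$ and $\Sigma_+=\operatorname{diag}(\Sigma,1)$. The covariance in block $j$ is
$$\Sigma^{(j)}=\Sigma-\tau_je_j^T\Sigma-\Sigma e_j\tau_j^T+(\tilde\sigma_j^2+\Sigma_{jj})\tau_j\tau_j^T.\tag{A.2}$$
Put $\Gamma_j=\sum_{k\ne j}(\Sigma^{(k)}-\Sigma)$. Since $\sum_k\tau_ke_k^T=T^T$, summing (A.2) shows that $\|\Gamma_j\|\lesssim1$. Also $ES_j=\Sigma+\Gamma_j/(p-1)$.

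Let $S_+$ be the second-moment matrix of all $n$ vectors $(y_h,\zeta_h)$, and let $S$ be its upper left $p\times p$ block. Let $S^{(j)}$ be the second-moment matrix of the $x_h$ in block $j$, and put $W_j=S^{(j)}-\Sigma^{(j)}$. By (F1), the event
$$\mathcal E:\qquad\|S_+-\Sigma_+\|+\max_j\|S_j-ES_j\|\lesssim m^{-1/2},\qquad\max_j\|W_j\|\lesssim\sqrt{p/m}+p/m$$
has probability $1-O(pe^{-p})$. On $\mathcal E$, the matrices $S$ and $S_j$ are well conditioned, meaning that their eigenvalues lie between positive constants.

Write $\bar P_j=P_j\cup\{j\}$, $A^*=A_{\pi^*}(\Sigma)$, $A_0=A_{\pi^*}(S)$, and
$$g(A)=\sum_ja_j^T\Gamma_ja_j,\qquad W(A)=\sum_ja_j^TW_ja_j.$$
The maps between $u_j$ and $a_j$ are Lipschitz in both directions, so $\|A_\pi(\Sigma)-A^*\|_F\asymp D_\pi$.

**Lemma A.1.** *(a) If $A=A_\pi(\Sigma')$ with $\Sigma'$ well conditioned, then $\sum_j\|(\Gamma_ja_j)_{\bar P_j}\|^2\lesssim\|A-A^*\|_F^2$. (b) $g(A_\pi(\Sigma))\asymp D_\pi^2$.*

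*Proof.* (a) We have $\Sigma a_j^*=\sigma_j\tau_j$, and $\tau_k^Ta_j^*=0$ for $k\ne j$. By (A.2), $\Gamma_ja_j^*$ is $-\sigma_j$ times the $j$th row of $T^2-T$. Let $T_A=\operatorname{diag}(A)A^{-1}$, which is unit triangular for $\pi$. The $j$th row of $T_A^2-T_A$ vanishes on $\bar P_j$. Hence
$$\sum_j\|(\Gamma_ja_j^*)_{\bar P_j}\|^2\lesssim\|(T^2-T)-(T_A^2-T_A)\|_F^2\lesssim\|A-A^*\|_F^2.$$
Replacing $a_j^*$ by $a_j$ adds a term of the same order.

(b) Consider the model with factor $A=A_\pi(\Sigma)$ and the same $\tilde\sigma^2$. Its precision matrix in experiment $k$ is $\Sigma^{-1}-a_ka_k^T+e_ke_k^T/\tilde\sigma_k^2$. This is well conditioned, by (A.2) applied to that model. The Kullback–Leibler divergence in experiment $k$ is therefore
$$\mathrm{KL}_k\asymp\|a_ka_k^T-a_k^*a_k^{*T}\|_F^2\asymp\|a_k-a_k^*\|^2,$$
where the last step uses $\|a_k+a_k^*\|\ge a_{kk}^*\ge c$. On the other hand,
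$$\mathrm{KL}_k=\sum_{j\ne k}\{(a_j^T\Sigma^{(k)}a_j-1)/2-\log(a_{jj}/a_{jj}^*)\}.$$
Since $a_j^T\Sigma a_j=1$ and $\det A=\det A^*$, these divergences sum to $g(A)/2$. ∎

**Lemma A.2.** *Fix $\delta\in(0,1)$, and let $\mathcal A=\{A_\pi(S)\}_\pi\cup\{0\}$. With probability at least $1-\alpha/3$,*
$$m|W(A)-W(A_0)|\le\delta m\|A-A_0\|_F^2+C_\delta\,p\qquad\text{for all }A\in\mathcal A.$$

*Proof.* Condition on a value of $S_+$ satisfying the bound in $\mathcal E$. This fixes $\mathcal A$. Let $q=p+1$. The $n\times q$ matrix with rows $(y_h,\zeta_h)$ equals $U(nS_+)^{1/2}$, where $U$ is uniform among matrices with orthonormal columns and is independent of $S_+$. Let $U_j$ be its $j$th block of rows, and put
$$b_j=S_+^{1/2}\begin{pmatrix}a_j-(\tau_j^Ta_j)e_j\\ \tilde\sigma_j\tau_j^Ta_j\end{pmatrix}.$$
This is a bounded linear function of $a_j$, and $m\,a_j^TS^{(j)}a_j=n\|U_jb_j\|^2$ by (A.1). Define
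$$\Psi_U(A)=\sum_j(n\|U_jb_j\|^2-m\|b_j\|^2).$$
Then $mW$ and $\Psi_U$ differ only in that their centering terms use $\Sigma_+$ and $S_+$, respectively. Their increments from $A_0$ therefore differ by $O(\sqrt{mp}\,\|A-A_0\|_F)$, and it suffices to treat $\Psi_U$.

*Reduction to independent blocks.* Let $Q^2$ be an independent Wishart$(n,I_q)$ matrix with positive square root $Q$. Then $G=UQ$ is standard Gaussian. By rotation invariance,
$$E\,Qbb^TQ=\alpha_1bb^T+\alpha_2\|b\|^2I,\qquad\alpha_1+q\alpha_2=n,\qquad\alpha_2=EQ_{12}^2.$$
Moreover,
$$q(q-1)\alpha_2\le E\|Q-\sqrt nI\|_F^2\le E\|Q^2-nI\|_F^2/n=q(q+1).$$
Thus $\alpha_2\le2$ and $n/\alpha_1=1+O(1/m)$. Let $\Psi(A)=\sum_j(\|G_jb_j\|^2-m\|b_j\|^2)$. Using $\sum_j\|U_j\|_F^2=q$, we obtain
$$\Psi_U(A)=(n/\alpha_1)E\{\Psi(A)\mid U\}+O(p)$$
uniformly on $\mathcal A$. By the inequalities of Jensen and Markov, it is enough to show that for every $\delta\in(0,1)$,
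$$E\max_{A\in\mathcal A}\{|\Psi(A)-\Psi(A_0)|-\delta m\|A-A_0\|_F^2\}\lesssim p/\delta.\tag{A.3}$$

*Chaining.* Write $\|G_jb\|=\mu\|b\|+\eta_j(b)$ with $\eta_j$ centered, where $m-1\le\mu^2\le m$. Then
$$\Psi(A)=2\mu\sum_j\|b_j\|\eta_j(b_j)+\sum_j\eta_j(b_j)^2+O(p).$$

We begin with the second sum. For a unit vector $\omega$, (F2) shows that $\sum_j\omega_j\eta_j(b_j)$ has sub-Gaussian increments for the distance $\|(A-A')\operatorname{diag}(\omega)\|_F$. In this distance $\mathcal A$ has bounded diameter. By Proposition 1 and (F3), the maximum over $\mathcal A$ is $O(\sqrt p+\sqrt x)$ with probability at least $1-2e^{-x}$. A union bound over a $1/2$-net of at most $5^p$ unit vectors gives $E\max_A\sum_j\eta_j(b_j)^2\lesssim p$.

The first sum has sub-Gaussian increments for $\|A-A'\|_F$. Let $M(r)$ be its oscillation on the ball of radius $r$ about $A_0$. Proposition 1 and (F3) give $EM(r)^3\lesssim(r\sqrt p)^3$. With $r_k=2^k\sqrt{p/m}/\delta$, the contribution to (A.3) is at most
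$$2\sqrt m\,EM(r_0)+\sum_{k\ge1}E\big(2\sqrt m\,M(r_k)-\delta mr_{k-1}^2\big)_+ .$$
Since $(x-y)_+\le x^3/y^2$ for $x,y>0$, this is $O(\sum_{k\ge0}2^{-k}p/\delta)$. ∎

We now prove (2). Let $v_j(\Sigma')$ be the conditional variance of $X_j$ given $X_{P_j}$ under $\Sigma'$. Then $L(\pi)=(N/2)\sum_j\log v_j(S_j)$, whereas $\sum_j\log v_j(S)=\log\det S$ for every $\pi$. Put $A=A_\pi(S)$ and $E_j=S_j-S$. Since $(Sa_j)_{P_j}=0$, completing the square gives
$$\frac{v_j(S_j)}{v_j(S)}=1+a_j^TE_ja_j-(E_ja_j)_{P_j}^T\{(S_j)_{P_jP_j}\}^{-1}(E_ja_j)_{P_j}.$$
On $\mathcal E$ this ratio lies between positive constants, so
$$L(\pi)=\frac N2\log\det S+\frac N2\sum_ja_j^TE_ja_j+O\Big(N\sum_j\|(E_ja_j)_{\bar P_j}\|^2\Big).\tag{A.4}$$

We have $NE_j=H+m\Gamma_j-mW_j$, where $H$ is the centered version of $\sum_h\{x_hx_h^T-(1-1/p)y_hy_h^T\}$. By (A.1), each summand has expected squared Frobenius norm $O(p)$. Hence $\|H\|_F^2\lesssim np$ with probability at least $1-\alpha/3$. The contribution of $H$ to the linear term in (A.4) is $\operatorname{tr}(HS^{-1})/2$, which does not depend on $\pi$.

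Next, we claim that $\sum_j\|W_ja_j\|^2\lesssim p^2/m$. For $m\ge p$, this follows from $\mathcal E$. For $m<p$, use
$$\|W_ja_j\|^2\lesssim1+\|S^{(j)}\|\,a_j^TS^{(j)}a_j,\qquad\|S^{(j)}\|\lesssim p/m,$$
together with $W(A)\lesssim p$, which follows from Lemma A.2 applied to $A$ and to $0$. These bounds and Lemma A.1(a) turn (A.4) into
$$L(\pi)=\text{const}+\frac m2\{g(A)-W(A)\}+O\Big(p+\frac mp\|A-A^*\|_F^2\Big).\tag{A.5}$$

Let $A'=A_\pi(\Sigma)$. On $\mathcal E$, each $a_j-a_j'$ has norm $O(m^{-1/2})$ and is supported on $\bar P_j$. By Lemma A.1(a),
$$g(A)-g(A')=\sum_j(a_j-a_j')^T\Gamma_j(a_j+a_j')=O\big(D_\pi\sqrt{p/m}+p/m\big).$$
Also, $\|A-A^*\|_F$ and $\|A-A_0\|_F$ are $O(D_\pi+\sqrt{p/m})$. Subtract (A.5) at $\pi^*$, and apply Lemma A.1(b) and Lemma A.2 with a small $\delta$. For large $p$, this gives (2).

For (3), the $j$th column of $\tilde B_\pi-B_\pi$ is $\{(S_j)_{P_jP_j}\}^{-1}(S_ju_j)_{P_j}$, and
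$$(S_ju_j)_{P_j}=\{(S_j-ES_j)u_j\}_{P_j}+(\Gamma_ju_j)_{P_j}/(p-1).$$
Apply $\mathcal E$ to the first term and Lemma A.1(a) to the second. ∎

### Proof of Theorem 2

Work on $\mathcal E$ and the event of Theorem 1. If $B'$ is compatible with $\pi$ and $\delta_j=(B'-\tilde B_\pi)_j$, then
$$V_0(B')-L(\pi)=\frac N2\sum_j\log\Big(1+\frac{\delta_j^TS_j\delta_j}{v_j(S_j)}\Big)\asymp n\|B'-\tilde B_\pi\|_F^2,\tag{A.6}$$
provided that the columns of $B'$ are bounded.

This proviso holds for a minimizer of $V_\lambda$, globally or within an ordering. Indeed, comparison with a zero column shows that its $j$th residual variance is at most $(S_j)_{jj}$. In particular, $\|\hat B_\lambda-B\|_F^2\lesssim p$.

Let $\hat\pi$ be a topological sort of $\hat B_\lambda$. By (2), (3), and (A.6),
$$V_0(\hat B_\lambda)-L(\pi^*)\ge cn\|\hat B_\lambda-\tilde B_{\hat\pi}\|_F^2+cmD_{\hat\pi}^2-Cp\ge c'm\|\hat B_\lambda-B\|_F^2-C'p.$$
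Since $V_\lambda(\hat B_\lambda)\le V_\lambda(\tilde B_{\pi^*})$, the left side is at most
$$\lambda(\|\tilde B_{\pi^*}\|_1-\|\hat B_\lambda\|_1)\le\lambda p\|\tilde B_{\pi^*}-B\|_F+\lambda\sqrt s\,\|\hat B_\lambda-B\|_F.$$
The first term is $O(p^2t)$ by (3). Hence $m\|\hat B_\lambda-B\|_F^2\lesssim p+p^2t+s\lambda^2/m$. Since $\lambda^2/m=pt^2$, the result follows. ∎

### Proof of Theorem 3

*Part (a).* Form $k=\lfloor p/2\rfloor$ independent pairs with unit variances, correlation $b=(200m)^{-1/2}$, and $\tilde\sigma_j=1$. Each pair may be oriented either way. Reversing a pair changes the law of only its own two blocks, by a Kullback–Leibler divergence of at most $b^2$ per row. Any two orientations thus have divergence at most $k/100$. The Varshamov–Gilbert bound supplies $e^{k/8}$ orientations that pairwise differ in at least $k/4$ pairs. Their squared distances are at least $kb^2/2$, and Fano's inequality gives (a).

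*Part (b).* We work on $\mathcal E$ and the event of Theorem 1 with $\alpha=0.01$, and let $\hat\pi$ be a topological sort of $\hat B_\lambda$. There are three cases. The first two use the following model.

Fix $\rho\in(0,1/2]$, say $\rho=1/2$, and let $0<b\le\rho/2$. Form $k=\lfloor p/3\rfloor$ independent triples with unit variances, $\tilde\sigma_j=1$, and
$$\Sigma_{13}=\rho,\qquad\Sigma_{23}=b,\qquad\Sigma_{12}=\epsilon b.$$
Any leftover nodes are isolated. The true order in each triple is $(1,3,2)$.

When $\epsilon=0$, the $L_1$ norm of the coefficients of a triple is $\rho+b$, $\rho+b/(1-\rho)$, or $b+\rho/(1-b)$, according as node 3, 2, or 1 comes last. Also $\beta_{32}=b/(1-\rho^2)$. The conditional variance of node 3 given both others is $1-\rho^2-b^2$, and every other conditional variance is at least $(1-b^2)^{-1}$ times as large. These quantities are Lipschitz in $\Sigma_{12}$. For a small constant $\epsilon>0$, the model is therefore natural and has the following properties.

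1. The two orders with node 3 last have the same $L_1$ norm, and every other order exceeds it by at least $\rho b/2$.
2. We have $\beta_{32}\ge b/2$, and the coefficients for the order $(1,2,3)$ are within $O(b)$ of the true ones.
3. If $b=\rho/2$, the conditional variance of node 3 given both others is smaller than every other conditional variance by a fixed factor.

**Case 1: $t\ge t_0$ and $\lambda\ge C_1p$.** Take $b=c_1\min(1,\lambda/m)$, and let $\pi'$ order every triple as $(1,2,3)$. Then $D_{\pi'}^2\lesssim pb^2$. By (2), (3), and (A.6),
$$V_0(B_{\pi'})-V_0(\hat B_\lambda)\lesssim p^2+mpb^2.$$
Also $\|\hat B_\lambda\|_1\ge\|B\|_1-\sqrt p\,\|\hat B_\lambda-B\|_F$. Optimality of $\hat B_\lambda$ and property 1 give
$$\lambda\big(k\rho b/2-\sqrt p\,\|\hat B_\lambda-B\|_F\big)\le C(p^2+mpb^2).$$
We have $mb\le c_1\lambda$ and $\lambda b=c_1\min(\lambda,pt^2)$. Choose $c_1$ small, then $C_1$ large, and require $t_0^2\ge C_1$. The right side is then at most $\lambda k\rho b/4$. Hence
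$$\|\hat B_\lambda-B\|_F^2\gtrsim pb^2\asymp\min(p,\ p^2t^2/m).$$

**Case 2: $t\ge t_0$ and $\lambda<C_1p$.** Take $b=\rho/2$. Here $m\le C_1\lambda/t_0^2$, $t^2\le C_1\lambda/m$, and $\sqrt p\le\lambda$. Thus $\chi=m+t^2+\log p$ is an arbitrarily small multiple of $\lambda$ when $t_0,m,p$ are large.

Call a node *deep* in an ordering if it has label 3 and comes last in its triple. Each deep node in $\hat\pi$ forces $\hat B_\lambda$ to omit an edge $3\to2$. If at least $k/2$ nodes are deep, the squared error is of order $p$ and we are done. Suppose otherwise. Obtain $\pi'$ by moving all nodes labeled 3 to the end of $\hat\pi$, keeping their relative order. We show that $\pi'$ admits a smaller value of $V_\lambda$, which is a contradiction.

*Population coefficients.* By Bernstein's inequality and a union bound, the following hold for all triples with probability at least $0.99$. On the $3\times3$ block of a triple containing $j$ and $j'$,
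$$S_j-\Sigma=O\big(\sqrt{\log p/n}+1/p\big),\qquad S_j-S_{j'}=O\{(m+\log p)/n\}.$$
Replace the three matrices $S_j$ of a triple by one of them, and then replace the population coefficients by least squares coefficients within the triple. Each step changes its contribution to $V_0(B_\pi)$ by $O(m+\log p)$. The result is $N/2$ times a log determinant that does not depend on $\pi$. Property 1 now gives
$$V_\lambda(B_{\hat\pi})-V_\lambda(B_{\pi'})\ge\lambda k\rho b/4-Cp\chi.\tag{A.7}$$

*Gain from fitting noise.* Let $\gamma_j(\pi)\ge0$ be the decrease in $V_\lambda$ obtained by optimizing the $j$th column of $B_\pi$ within $\pi$. Put $v=u_j^TS_ju_j$ and $z=NS_ju_j/(v\sqrt n)$. Adding a bounded vector $\delta$, supported on $P_j$, to this column changes $V_0$ by $(N/2)\log(1+x_1+x_2)$, where
$$x_1=-2\delta^TS_ju_j/v,\qquad x_2=\delta^TS_j\delta/v.$$
Since $|x_1|\lesssim(m^{-1/2}+p^{-1})\|\delta\|$, the logarithm lies between $x_1-x_1^2+cx_2$ and $x_1+x_2$. The change in $V_0$ thus lies between $-\sqrt n\,z^T\delta+cn\|\delta\|^2$ and $-\sqrt n\,z^T\delta+Cn\|\delta\|^2$.

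For predecessors $i$ in the triple of $j$, we have $z_i^2\lesssim m+\log p$. Let $G_j(\pi)=\sum_i(|z_i|-t)_+^2$, summed over predecessors outside that triple. Adding the penalty and minimizing coordinatewise yields
$$cG_j(\pi)\le\gamma_j(\pi)\le C\{G_j(\pi)+\chi\}.$$

Condition on the data of the triple of $j$. The $z_i$ from other triples are then centered Gaussian and independent across triples. Each $X_i$ has unit variance outside the three blocks of its own triple. On $\mathcal E$, those blocks carry a fraction $O(1/m+1/p)$ of the residual sum of squares $Nv$. Hence $z_i$ has conditional variance $(1+o(1))/(u_j^T\Sigma u_j)$ as $m,p\to\infty$. By property 3, there are constants $\nu_0<\nu_1$ such that this variance is at least $\nu_1$ if $j$ is deep and at most $\nu_0$ otherwise.

Let $\psi(\nu)=E(\sqrt\nu|\zeta|-t)_+^2$ for a standard normal $\zeta$. The square root of a sum of terms $(|z_i|-t)_+^2$ is 1-Lipschitz in $z$. Apply Gaussian concentration to the sum over all nodes outside the triple, and to the sum over those labeled 1. Each $j$ has at most four possible vectors $u_j$. With probability at least $0.99$, we obtain
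$$\gamma_j(\hat\pi)\le Cp\,\psi(\nu_0)+C\chi\quad\text{for all }j\text{ not deep in }\hat\pi,$$
$$\gamma_j(\pi')\ge cp\,\psi(\nu_1)-C\chi\quad\text{for all }j\text{ labeled 3}.$$
A node that is deep in $\hat\pi$ keeps its population column and all its predecessors in $\pi'$, so its gain does not decrease. Together with (A.7), this shows that $V_\lambda(\hat B_\lambda)$ exceeds the minimum of $V_\lambda$ within $\pi'$ by at least
$$\lambda k\rho b/4-Cp\chi+p^2\{c\,\psi(\nu_1)-C\psi(\nu_0)\}.$$
Since $\psi(\nu_0)/\psi(\nu_1)\to0$ as $t\to\infty$, this is positive for a large enough $t_0$. This gives the contradiction and fixes $t_0\ge1$.

**Case 3: $t<t_0$.** If $pt\le C_2$, part (a) suffices, so assume $pt>C_2$. Let $k=\lfloor p/2\rfloor$. Take edges $i\to i+k$ for $i\le k$, with unit variances, $\tilde\sigma_j=1$, and correlation $b$, where $b^2=c_2\min(1,pt/m)$. Then multiply variable $j$ by $e^{\Lambda j/p}$. The constants $c_2,C_2,\Lambda$ are chosen below, and $\Lambda$ determines $\kappa_0$.

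The likelihood is equivariant under rescaling. We may therefore work with the unscaled data and the penalty $\lambda\sum w_{ij}|\beta_{ij}|$, where $w_{ij}=e^{\Lambda(j-i)/p}$. The constants in (2), (3), and (A.6) then do not depend on $\Lambda$.

For $\pi'=(p,\dots,1)$, the available weights are at most one, and their squares sum to at most $p^2/\Lambda$. By (2), (3), and the Cauchy–Schwarz inequality,
$$\begin{aligned}V_\lambda(\tilde B_{\pi'})-L(\hat\pi)&\lesssim mpb^2+p+\lambda pb+\lambda p\sqrt{p/(m\Lambda)}\\&\le p^2t\big(c_2+C_2^{-1}+\sqrt{c_2t_0}+\Lambda^{-1/2}\big).\end{aligned}\tag{A.8}$$

Suppose that $\hat B_\lambda$ contains at least $k/2$ true edges. For any two of them, the earlier tail precedes both heads. So there is a set $\mathcal Q$ of at least $p^2/40$ nonadjacent pairs $(i,j)$ with $i\prec j$ in $\hat\pi$ and $w_{ij}\ge1$.

In this model $\|\Gamma_j\|\lesssim b$, so $\|S_j-\Sigma\|\lesssim m^{-1/2}$ when $c_2t_0\le1$. Also, $\|S_j-I\|$ and $\|u_j-e_j\|$ are $O(b+m^{-1/2})$. The formula used to prove (3) then shows that the entries $\tilde\beta_{ij}$ of $\tilde B_{\hat\pi}$ satisfy
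$$\sum_{(i,j)\in\mathcal Q}\{\tilde\beta_{ij}-(S_j)_{ij}\}^2\lesssim(b^2+1/m)\,p^2/n.$$

For nonadjacent $i$ and $j$, the entry $(S_j)_{ij}$ is $\mathcal N(0,(S_j)_{jj}/N)$ given the data on $X_j$. By Markov's inequality, there is an absolute $c_3>0$ such that, with probability at least $0.99$, at most $p^2/200$ such entries have magnitude below $2c_3/\sqrt n$. For small $c_2$ and large $m$, at least $p^2/100$ pairs in $\mathcal Q$ therefore have $|\tilde\beta_{ij}|\ge c_3/\sqrt n$. Each of them satisfies
$$n(\hat\beta_{ij}-\tilde\beta_{ij})^2+\lambda|\hat\beta_{ij}|\gtrsim\min(1,t)\ge t/t_0.$$
By (A.6), $V_\lambda(\hat B_\lambda)-L(\hat\pi)\gtrsim p^2t/t_0$. If $c_2$ is small and $C_2,\Lambda$ are large, this exceeds (A.8), contradicting optimality.

Thus $\hat B_\lambda$ omits at least $k/2$ true edges. Each has coefficient at least $b$ in the scaled model, so
$$\|\hat B_\lambda-B\|_F^2\gtrsim pb^2\asymp\min(p,\ p^2t/m).$$
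In every case, the events used have joint probability at least $3/4$. ∎
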